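# TreeRound: From Feature Subsets to Feature Rankings with Optimal Loss for Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature ranking is commonly scored by the area between its insertion and deletion curves. TreeGrad-Ranker (Li, Yu and Low, 2026) instead optimizes a joint objective over feature subsets, based on empirical evidence that the two problems are related. We determine how far apart their optima can be. Once the joint objective is measured against random subsets of the same size, the worst-case ratio for tree ensembles of depth $D$ is $\Theta(D^2\log D)$, however many trees and features there are. For a given even number $N\ge D$ of features, it is $\Theta(D^2\log(e\min\{D,N/D\}))$. If the trees predict probabilities, $N\ge4D$, and the centered optimum is at least a small constant, the smallest possible best area is $\Theta(1/(D\log D\log\log D))$. The positive results come from TreeRound, a deterministic polynomial-time algorithm that turns any subset into a ranking by interleaving it with its complement in four blocks. Three blocks do not suffice, and ranking the optimal subset first can be worse than ranking at random.

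## 1 Introduction

The insertion and deletion metrics (Petsiuk et al., 2018) are a standard way to compare feature rankings. Hama et al. (2023) showed that the area between the two curves has mean zero for a random ranking, and that the Shapley value need not give the best ranking.

Recently, Li, Yu and Low (2026) proposed to search for a subset $S$ with a high prediction $f_{\mathbf x}(S)$ and a low prediction $f_{\mathbf x}(S^c)$. For decision trees they compute the gradients of this *joint objective* in linear time, and the resulting rankings perform well. Their link between the objective and the metrics is an empirical observation: high curves tend to have high peaks.

One direction of this link is immediate, as an average is at most a maximum. Wang and Wang (2024) use the best subsets of each size in this way to benchmark rankings. Møller et al. (2026) note that the two problems coincide when these subsets are nested. To our knowledge, no converse is known without such an assumption. This leads to our question: *how much area does a high peak guarantee?*

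A subset occupies only one of the $N$ points on a curve, so one might expect the guarantee to vanish as $N$ grows. We show that it does not, provided that the joint objective is centered at its mean over subsets of the same size.

- For ensembles of depth $D$, the ratio of the peak to the best area is at most $72D^2\log(e\min\{D,N/D\})$. This is tight up to a constant for every even $N\ge D$ (Theorem 1).
- For trees and forests that predict probabilities, we find the whole trade-off between peak and area. The ratio moves from $D\log D\log\log D$ for constant peaks to $D^2\log D$ for exponentially small ones, and single trees attain it (Theorem 2).

The algorithmic contributions are as follows.

- TreeRound (Algorithm 1) attains both guarantees from any subset, optimal or not (Theorem 3). Its four blocks are necessary (Proposition 1).
- At any fixed depth, the two problems are equally approximable up to a constant. For depths three and four, the best area can be approximated within $O(\sqrt{N/\log N})$, but not within any constant unless $\mathrm P=\mathrm{NP}$ (Corollary 1).

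## 2 Background

**Notation.** The features are $[N]=\{1,\dots,N\}$, and $S^c=[N]\setminus S$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants. The *degree* of a set function is that of its multilinear extension. For a sequence $p$, write
$$\Delta p(j)=p(j+1)-p(j),\qquad \delta p(j)=p(j+1)-2p(j)+p(j-1),\qquad \|p\|_n=\max_{j=0,\dots,n}|p(j)|.$$
For functions of two integers, $\Delta$ and $\delta$ act on the second argument.

### 2.1 Set Functions of Tree Models

We use the path-dependent set function of Lundberg et al. (2020), as Li, Yu and Low do. Each edge of a tree has a rational weight in $(0,1)$, the fraction of its parent's training data that it receives. Fix an instance $\mathbf x$ and walk down from the root. At a node whose feature is in $S$, follow $\mathbf x$. At any other node, choose a child at random according to the weights. Then $f_{\mathbf x}(S)$ is the expected leaf value. Equivalently,
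$$f_{\mathbf x}(S)=\sum_{\text{leaves }v}\varrho_v\frac{c_v}{c_r}\prod_{i\in S}\gamma_{i,v}.\tag{1}$$
Here $\varrho_v$ is the value of $v$, and $c_v/c_r$ is the product of the weights on its path. The factor $\gamma_{i,v}$ is $0$ if $\mathbf x$ violates a split on feature $i$ along that path. Otherwise it is the product of the inverse weights of those splits.

An *ensemble of depth $D$* is a sum of trees of depth at most $D$. A *forest of depth $D$* is an average of such trees with leaf values in $[0,1]$. A *membership tree* is a deterministic decision tree that takes a set $T$ as input and asks questions of the form "is $i\in T$?".

**Lemma 1.** *The set functions of ensembles of depth $D$ are exactly those of degree at most $D$. The set function of a forest of depth $D$ is a convex combination of membership trees of depth at most $D$ with outputs in $[0,1]$.*

Since degrees never exceed $N$, we assume $1\le D\le N$ and put $\nu=\min\{D,N/D\}$.

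### 2.2 The Metrics and the Joint Objective

For a ranking $\pi$, let $S_k$ be the set of its top $k$ features. The metrics are
$$\mathrm{Ins}(\pi)=\frac1N\sum_{k=1}^Nf_{\mathbf x}(S_k),\qquad \mathrm{Del}(\pi)=\frac1N\sum_{k=0}^{N-1}f_{\mathbf x}(S_k^c).$$
The joint objective is, up to a factor $\frac12$, the function $g(S)=f_{\mathbf x}(S)-f_{\mathbf x}(S^c)$.

A large value of $g$ alone guarantees nothing. For $f_{\mathbf x}(S)=|S|/N$ we have $\max g=1$, yet $\mathrm{Ins}=\mathrm{Del}$ for every ranking. We therefore let $\bar g_k$ be the mean of $g$ over sets of size $k$ and define the *centered joint objective*
$$h(S)=g(S)-\bar g_{|S|}.$$
Centering does not change the best subset of any given size. Since $\bar g_k=-\bar g_{N-k}$, we have $h(S^c)=-h(S)$ and
$$\mathrm{Gap}(\pi):=\mathrm{Ins}(\pi)-\mathrm{Del}(\pi)=\frac1N\sum_{k=0}^Ng(S_k)=\frac1N\sum_{k=0}^Nh(S_k).\tag{2}$$
Reversing a ranking negates its gap. The two quantities to be compared are
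$$\mathrm{Area}=\max_\pi\mathrm{Gap}(\pi),\qquad \mathrm{Peak}=\max_Sh(S).$$
As $h(\emptyset)=0$, Eq. (2) gives $0\le\mathrm{Area}\le\mathrm{Peak}$.

## 3 How Much Area Does a Peak Guarantee?

**Theorem 1.** *Every ensemble of depth $D$ satisfies*
$$\mathrm{Peak}\le72D^2\log(e\nu)\cdot\mathrm{Area}.$$
*Conversely, for every even $N$ and every $1\le D\le N$, some ensemble of depth $D$ satisfies $\mathrm{Peak}\gtrsim D^2\log(e\nu)\cdot\mathrm{Area}>0$.*

Thus the worst-case ratio has order $D^2$ at $N=D$, reaches order $D^2\log D$ by $N=D^2$, and then stops growing. The theorem also applies to the uncentered objective, because $\mathrm{Peak}\ge\max_Sg(S)-\max_k\bar g_k$. Any advantage of the joint optimum over random subsets therefore yields a proportional advantage over random rankings.

Theorem 1 is invariant under scaling. When the outputs are probabilities, the height of the peak carries further information. For $D\ge2$ and $0<\tau\le2$, define
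$$K(D,\tau)=D\log D\cdot\min\Big\{D,\ \log\frac{8\log D}{\tau}\Big\}.$$

**Theorem 2.** *Every forest of depth $D\ge2$ with $N\ge4D$ and $\mathrm{Peak}\ge\tau>0$ satisfies*
$$\mathrm{Area}\gtrsim\tau/K(D,\tau).$$
*Conversely, let $D$ exceed an absolute constant and let $0<\tau\le\frac15$. Then some single tree of depth at most $D$, with leaf values in $[0,1]$ and $N\ge4D$, has $\mathrm{Peak}\ge\tau$ and $\mathrm{Area}\lesssim\tau/K(D,\tau)$.*

For fixed $\tau$, we have $K(D,\tau)=\Theta(D\log D\log\log D)$, so both logarithmic factors are necessary. For $\tau\le e^{-D}$, the theorem shows that a single tree already attains the ratio $D^2\log D$.

## 4 TreeRound

**Why not rank the best subset first?** Given $S$, a *block* of a ranking is a maximal run of features that all lie in $S$ or all lie in $S^c$.

**Proposition 1.** *There are two ensembles of depth three on four features, in both of which $S=\{1,2\}$ is the unique maximizer of $g$ and of $h$. In the first, every ranking with $S$ on top has a negative gap. In the second, every ranking with at most three blocks has gap zero, although $\mathrm{Area}>0$.*

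**Rankings as lattice paths.** Fix $S$ with $h(S)\ne0$. Replacing it by its complement if necessary, assume that $m=|S|$ and $n=N-m$ satisfy $m\le n$. Then $N\le2n$.

Following Minsky and Papert (1969), let $H(i,j)$ be the mean of $h$ over the sets with $i$ features in $S$ and $j$ in $S^c$. A monomial with $a$ variables in $S$ and $b$ in $S^c$ has mean $\binom ia\binom jb/\big(\binom ma\binom nb\big)$. Likewise, $\bar g_k$ has degree at most $D$ in $k$. Hence $H$ is a polynomial of total degree at most $D$, and $H(m,0)=h(S)$.

A monotone lattice path from $(0,0)$ to $(m,n)$ specifies which positions of a ranking are filled from $S$. If the positions are filled uniformly at random, the expected gap is $1/N$ times the sum of $H$ along the path. Let $W(i,j)$ be this expected gap for the four-block path
$$(0,0)\to(i,0)\to(i,j)\to(m,j)\to(m,n),$$
and put $w=\max_{i,j}|W(i,j)|$.

> **Algorithm 1: TreeRound**
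>
> **Input:** an ensemble, an instance $\mathbf x$, and a subset $S$ with $h(S)\ne0$. **Output:** a ranking $\pi$.
>
> 1. If $|S|>N/2$, replace $S$ by $S^c$.
> 2. Choose $(i,j)$ maximizing $|W(i,j)|$, and let $s$ be the sign of $W(i,j)$.
> 3. For $k=1,\dots,N$, choose an unused feature $\pi(k)$ from the side prescribed by that path, maximizing $s\cdot\mathbb E[\mathrm{Gap}\mid\pi(1),\dots,\pi(k)]$.
> 4. If $s<0$, reverse $\pi$. Return $\pi$.

**Why do four blocks suffice?** The array $W$ determines the differences of $H$ along every anti-diagonal $i+j=k$.

**Lemma 2.** *Each $W(i,\cdot)$ is a polynomial of degree at most $D$. If $(i,j)$ and $(i-\ell,j+\ell)$ are grid points and $\ell\ge1$, then*
$$H(i,j)-H(i-\ell,j+\ell)=N\Big[\Delta W(i,j)-\Delta W(i-\ell,j+\ell-1)+\sum_{s=1}^{\ell-1}\delta W(i-s,j+s)\Big].\tag{3}$$

By centering, a weighted mean of $H$ on each anti-diagonal is zero. Hence $\max|H|$ is at most the largest absolute difference in Eq. (3). All differences of $W$ in that equation are taken along the longer side of the grid, so nothing is lost when $S$ is small. The second differences are $O(wD^2/(j(n-j)))$, and their sum over $j$ produces the logarithm.

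**Theorem 3.** *Let $\tau=|h(S)|>0$. TreeRound runs in deterministic polynomial time and returns a ranking with at most four blocks and*
$$\mathrm{Gap}(\pi)\ge\frac{\tau}{72D^2\log(e\nu)}.$$
*For a forest of depth $D\ge2$ with $N\ge4D$, it also satisfies $\mathrm{Gap}(\pi)\gtrsim\tau/K(D,\tau)$.*

Taking $S$ to maximize $h$ proves the first halves of Theorems 1 and 2, since $\tau/K(D,\tau)$ increases with $\tau$.

TreeRound converts subsets into rankings. In the other direction, Eq. (2) shows that some top set of any ranking $\pi$ has $h(S_k)\ge\mathrm{Gap}(\pi)$. So an $\alpha$-approximation algorithm for either problem gives a $72\alpha D^2\log(e\nu)$-approximation algorithm for the other. Known results on cubic optimization now transfer to rankings.

**Corollary 1.** *For ensembles of depth four, a ranking with $\mathrm{Gap}(\pi)\gtrsim\sqrt{(\log N)/N}\cdot\mathrm{Area}$ can be found in polynomial time. For depth three, approximating $\mathrm{Area}$ within any constant factor is NP-hard.*

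## 5 Worst-Case Tree Models

Both lower bounds use the Fejér kernel
$$\Phi_d(\theta)=\Big(\frac{\sin(d\theta/2)}{d\sin(\theta/2)}\Big)^2=\sum_{k=0}^{d-1}a_k\cos k\theta,$$
where $a_0=1/d$ and $a_k=2(d-k)/d^2$ for $k\ge1$. Note that $\sum_ka_k=1$. With the Chebyshev polynomials $T_k$ and $d\ge2$, put
$$\mathcal K(u,v)=\sum_{k=0}^{d-1}a_kT_k(u)T_k(v).\tag{4}$$
This polynomial forms a narrow ridge along $u=v$. Call a polygonal path from $(-1,1)$ to $(1,-1)$ *monotone* if $u$ never decreases and $v$ never increases along it. Subscripts $u,v$ denote partial derivatives.

**Lemma 3.** *Every monotone path $\Gamma$ satisfies $\int_\Gamma|\mathcal K_u|\,du\le18$.*

Split the features into two halves, and let $(u,v)$ record how much of each half has been inserted. We choose the model so that gaps are, up to a constant shift and scaling, integrals of $\mathcal K_u\,du$ along monotone paths. A ranking crosses the ridge only once, so its gap is bounded. The peak integrates $\mathcal K_{uv}$ along the ridge, and $\int_0^1(T_k')^2\asymp k^2\log k$.

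For Theorem 2, the model must also fit into a bounded tree. Its rapidly oscillating part is smaller than its peak by a factor $\log d$, and representing that part at depth $D$ magnifies it by $e^{O(d^2/D)}$. At a constant peak we can therefore afford $d^2\asymp D\log\log D$. Appendix C gives both constructions.

## 6 Conclusion

The centered joint objective determines the best insertion–deletion area up to a factor that depends only on depth. We found the order of this factor for general ensembles and for models that predict probabilities, and TreeRound attains it. These are worst-case results, and we have not evaluated TreeRound empirically. The trees that make Theorem 2 tight have very unbalanced splits, so balanced trees may admit a better factor.

# Appendix

## A Polynomials on a Grid

We use the following classical facts (DeVore and Lorentz, 1993). Unsubscripted norms are supremum norms.

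- **Markov.** A polynomial of degree at most $d$ on $[-1,1]$ satisfies $\|p'\|\le d^2\|p\|$.
- **Bernstein.** A complex trigonometric polynomial of degree at most $d$ satisfies $\|F'\|\le d\|F\|$. An algebraic one satisfies $|p^{(r)}(u)|\lesssim d^r(1-u^2)^{-r/2}\|p\|$ on $(-1,1)$ for $r\le3$.
- **Jackson.** An even, $2\pi$-periodic, $\lambda$-Lipschitz function is within $\pi\lambda/(2d)$ of a polynomial of degree at most $d$ in $\cos\theta$.

Part (a) of the next lemma is the argument of Ehlich and Zeller (1964). Part (b) is a second-order relative of the bound of Paturi (1992). Its proof adapts the operator viewpoint that Aaronson et al. (2021) use for first differences.

**Lemma 4.** *Let $p$ have degree at most $d$, where $d\ge1$. In (b) and (c), let $0<j<n$ and $\sigma=\sqrt{j(n-j)}$.*

*(a) $|\Delta p(j)|\le4d^2\|p\|_n/n$ for $0\le j<n$.*

*(b) $|\delta p(j)|\le4d^2\|p\|_n/\sigma^2$.*

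*(c) If $B,\epsilon\ge0$ and $|p(t)|\le B+\epsilon(t-j)^2$ for $t=0,\dots,n$, then*
$$|\delta p(j)|\le\frac{36d^2B}{\sigma^2}+36\epsilon\Big(4+\frac n{d\sigma}\Big)^2.$$

*Proof.* (a) This is trivial for $n\le2d^2$. Otherwise, let $M$ be the maximum of $|p|$ on the real interval $[0,n]$. Markov's inequality gives $|p'|\le2d^2M/n$ there. Hence $M\le\|p\|_n+d^2M/n$, so $M\le2\|p\|_n$, and the claim follows.

(b) Index the basis of $(\mathbb C^2)^{\otimes n}$ by the sets $T\subseteq[n]$. Let $P$ be the diagonal matrix with entries $p(|T|)$. Let $X$ be half the adjacency matrix of the hypercube, and put $U_\theta=e^{\mathrm i\theta X}$.

The matrix $U_\theta$ is a tensor power of a $2\times2$ unitary with eigenvalues $e^{\pm\mathrm i\theta/2}$. The matrix $P$ is a linear combination of tensor products that each have at most $d$ non-identity factors. Thus $U_\theta^*PU_\theta$ is a trigonometric polynomial of degree at most $d$.

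Let $\mathbf e_l$ be the normalized indicator vector of the sets of size $l$. Then $X\mathbf e_l=\alpha_l\mathbf e_{l-1}+\alpha_{l+1}\mathbf e_{l+1}$, where $\alpha_l=\frac12\sqrt{l(n-l+1)}$. The function
$$F(\theta)=\langle U_\theta\mathbf e_{j+1},PU_\theta\mathbf e_{j-1}\rangle$$
satisfies $|F|\le\|p\|_n$ and $F(0)=F'(0)=0$. Moreover,
$$F''(0)=-\langle\mathbf e_{j+1},(X^2P-2XPX+PX^2)\mathbf e_{j-1}\rangle=-\alpha_j\alpha_{j+1}\,\delta p(j).$$
Since $\alpha_j\alpha_{j+1}\ge\sigma^2/4$, Bernstein's inequality proves (b).

(c) If $\sigma<d$, use $|\delta p(j)|\le4B+2\epsilon$. So assume $\sigma\ge d$. Put $z_l=l-n/2$, let $Z$ be diagonal with entries $z_{|T|}$, and let $Y=\mathrm i(ZX-XZ)$. A computation in each tensor factor gives $U_\theta^*ZU_\theta=Z\cos\theta+Y\sin\theta$.

For $l=j\pm1$, using $n\le2\sigma^2$, we have
$$\|Y\mathbf e_l\|_2^2=\alpha_l^2+\alpha_{l+1}^2=\tfrac14\big(2l(n-l)+n\big)\le\tfrac14(2\sigma^2+3n)\le2\sigma^2.$$
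With $s=|\sin(\theta/2)|$, it follows that
$$\|(Z-z_j)U_\theta\mathbf e_l\|_2\le|z_l\cos\theta-z_j|+\sqrt2\,\sigma|\sin\theta|\le1+ns^2+3\sigma s.$$
The hypothesis and the Cauchy–Schwarz inequality give $|F|\le B+\epsilon(1+ns^2+3\sigma s)^2$. As $\Phi_d\le\min\{1,(ds)^{-2}\}$,
$$|F\Phi_d^2|\le B+\epsilon\big(1+n/d^2+3\sigma/d\big)^2.$$
The trigonometric polynomial $F\Phi_d^2$ has degree at most $3d$, and its second derivative at $0$ equals $F''(0)$. Bernstein's inequality and $d/\sigma\le1$ prove (c). ∎

## B Missing Proofs for Sections 2 and 4

**Proof of Lemma 1.** Each term of Eq. (1) depends on at most $D$ features. Conversely, take $\pm1$-valued features, the instance $\mathbf x=\mathbf 1$, and all weights equal to $\frac12$. The complete tree computing $c\prod_{i\in T}x_i$ has set function $S\mapsto c\,\mathbb 1[T\subseteq S]$. For $|T|\le D$, these functions span those of degree at most $D$.

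For the second claim, draw the random child of every node in advance. Each outcome defines a membership tree. ∎

**Proof of Proposition 1.** Let $1\le\beta<2$. Define $g$ by $g(T^c)=-g(T)$ and
$$g(\{1\})=g(\{2\})=-\beta,\qquad g(\{3\})=g(\{4\})=\beta,\qquad g(\{1,2\})=2,$$
with $g(\emptyset)=g(\{1,3\})=g(\{1,4\})=0$. An odd function of four $\pm1$ variables has degree at most three, so Lemma 1 realizes $f_{\mathbf x}=g/2$. Here $h=g$, and
$$4\,\mathrm{Gap}(\pi)=g(\{\pi(1)\})+g(S_2)-g(\{\pi(4)\}).$$
This equals $2-2\beta$ when $S$ is on top, which is negative for $\beta=\frac32$. For $\beta=1$, it vanishes on all rankings with two or three blocks and equals $2$ on $(3,1,4,2)$. ∎

**Proof of Lemma 2.** By definition,
$$NW(i,j)=\sum_{a<i}H(a,0)+\sum_{b<j}H(i,b)+\sum_{a=i}^{m-1}H(a,j)+\sum_{b=j}^nH(m,b).$$
Therefore
$$N\Delta W(i,j)=\sum_{a=i}^{m-1}\big[H(a,j+1)-H(a+1,j)\big].$$
Each summand is a difference of translates of $H$, so it has degree at most $D-1$. This proves the first claim. The same formula gives
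$$H(i,j)-H(i-1,j+1)=N\big[\Delta W(i,j)-\Delta W(i-1,j)\big].$$
Sum this along the anti-diagonal and pair the terms with equal first argument to obtain Eq. (3). ∎

### B.1 Theorem 3 for General Ensembles

Step 3 is the method of conditional expectations, so the output satisfies $\mathrm{Gap}(\pi)\ge w$.

Given a path and a prefix of $\pi$, each top set is the union of a fixed set and two independent uniform subsets of prescribed sizes. The same holds for its complement. The mean of $\prod_{i\in A}\gamma_{i,v}$ over uniform $k$-subsets $A$ of a fixed set is a normalized elementary symmetric polynomial. By Eq. (1), all the required expectations are therefore computable in polynomial time.

It remains to bound Eq. (3). Lemma 4(a) gives $|\Delta W|\le4D^2w/n$. The trivial bound, Lemma 4(a) applied twice, and Lemma 4(b) together give, for $0<j<n$,
$$|\delta W(i,j)|\le w\min\Big\{\mu,\frac{4D^2}{j(n-j)}\Big\},\qquad\mu=\min\Big\{4,\frac{32D^4}{n^2}\Big\}.$$
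Since $\mu n^2/(16D^2)\le2\nu^2$,
$$\sum_{j=1}^{n-1}\min\Big\{\mu,\frac{4D^2}{j(n-j)}\Big\}\le2\int_0^{n/2}\min\Big\{\mu,\frac{8D^2}{nt}\Big\}dt\le\frac{16D^2}{n}\big(1+\log(2\nu^2)\big).$$
Using $N\le2n$, we conclude that
$$\tau\le\max|H|\le\big(48+32\log2+64\log\nu\big)D^2w\le72D^2\log(e\nu)\,w.\qquad∎$$

### B.2 Theorem 3 for Forests

We first approximate $H$ by polynomials of lower degree. Bogdanov et al. (2019) prove such an approximation for hypergeometric averages with a prefactor polynomial in $D$; see also Williamson (2026). We include a proof because we need a constant prefactor.

**Lemma 5.** *Consider a forest of depth $D$ with $N\ge4D$, and let $r\ge1$ be an integer. On $\{0,\dots,n\}$, each $H(i,\cdot)$ is within $2^{1-r}$ of a polynomial of degree at most $d=\lceil10\sqrt{Dr}\rceil$.*

*Proof.* For $a\le b$, let $P_j(l)=\binom jl\binom{b-j}{a-l}/\binom ba$. This is the probability of seeing $l$ marked items when sampling $a$ out of $b$ items, of which $j$ are marked. Put $(E_{a,b}c)(j)=\sum_lP_j(l)c(l)$. These operators increase neither supremum norms nor polynomial degrees, and $E_{b,b'}E_{a,b}=E_{a,b'}$.

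Take a membership tree from Lemma 1 and fix $T\cap S$. Pad the tree so that it queries exactly $D$ distinct features of $S^c$. Let $T\setminus S$ be a uniform $j$-subset of $S^c$. Given the number of positive answers to these queries, their order is uniform and does not depend on $j$. So the expected output is $(E_{D,n}c)(j)$ for some $c$ with values in $[0,1]$.

The same reasoning applies to the input $T^c$, and to uniform subsets of $[N]$. Hence
$$H(i,j)=(E_{D,n}c_i)(j)-(E_{D,N}c')(i+j),\qquad|c_i|,|c'|\le1.$$

Now let $D\le a\le b\le2D$ with $b-a=\lfloor D/r\rfloor$, and let $0\le j<b$. Put $Q(l)=\binom{j+1}l\binom{b-j}{a-l}/\binom{b+1}a$. Direct computation gives
$$P_{j+1}(l)-P_j(l)=\frac{(b+1)^2\,Q(l)}{(b+1-a)(j+1)(b-j)}\Big(l-\frac{a(j+1)}{b+1}\Big).$$
The hypergeometric distribution $Q$ has mean $\frac{a(j+1)}{b+1}$ and variance $\frac{a(j+1)(b-j)(b+1-a)}{b(b+1)^2}$. For $|c|\le1$, the Cauchy–Schwarz inequality therefore yields
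$$|\Delta(E_{a,b}c)(j)|\le\frac{b+1}{\sqrt{(b+1-a)(j+1)(b-j)}}\le\frac{3\sqrt{Dr}}{\sqrt{(j+1)(b-j)}}.$$

Write $1-2j/b=\cos\theta_j$ with $\theta_j\in[0,\pi]$. Then
$$\theta_{j+1}-\theta_j=\int_j^{j+1}\frac{dt}{\sqrt{t(b-t)}}\ge\frac1{\sqrt{(j+1)(b-j)}}.$$
So $\theta_j\mapsto(E_{a,b}c)(j)$ extends to an even periodic function with Lipschitz constant $3\sqrt{Dr}$. By Jackson's theorem, $E_{a,b}c$ is within $\frac12$ of a polynomial of degree at most $d$.

Since $E_{a,b}$ is linear and maps the space of such polynomials to itself, it at least halves the distance to that space. As $N\ge n\ge2D$, both $E_{D,n}$ and $E_{D,N}$ factor through $r$ such steps. ∎

The next lemma shows that the approximation error is multiplied only by a logarithm.

**Lemma 6.** *Suppose that each $H(i,\cdot)$ is within $\epsilon$ of a polynomial of degree at most $d\ge1$ on $\{0,\dots,n\}$. Then $M=\max|H|$ satisfies $M\lesssim\log(2d)\,(d^2w+\epsilon)$.*

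*Proof.* Put $j_*=\max\{1,\lfloor n/(32d^2)\rfloor\}$, so that $j_*\ge n/(64d^2)$. Consider an anti-diagonal segment from $(i,j)$ to $(i-\ell,j+\ell)$, and let $\rho=\min\{j,n-j-\ell\}$. Call the segment *inner* if $\rho\ge\max\{\ell,j_*\}$. Call it *outer* if $[j,j+\ell]$ lies in $[0,j_*]$ or in $[n-j_*,n]$.

*Inner segments.* For $0\le t\le n-\ell$, let $\phi(t)=H(i,t)-H(i-\ell,t+\ell)$. This is within $2\epsilon$ of a polynomial $\tilde\phi$ of degree at most $d$. By Eq. (3), $\phi=\Delta\psi_1+\delta\psi_2$ for $0<t<n-\ell$, where
$$\psi_1(t)=N\big[W(i,t)-W(i-\ell,t+\ell-1)\big],\qquad\psi_2(t)=N\sum_{s=1}^{\ell-1}W(i-s,t+s).$$
Define $\Psi$ by $\Psi(j)=0$ and $\Psi(t)-\Psi(t-1)=\psi_1(t)$. Define $\mathcal E$ by $\mathcal E(j)=\mathcal E(j+1)=0$ and $\delta\mathcal E=\tilde\phi-\phi$.

Then $p=\Psi+\psi_2+\mathcal E$ satisfies $\delta p=\tilde\phi$. Hence $p$ agrees on $\{0,\dots,n-\ell\}$ with a polynomial of degree at most $d+2\le3d$. Moreover,
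$$|p(t)|\le2Nw|t-j|+\ell Nw+2\epsilon(t-j)^2\le Nw\Big(\ell+\frac N{d^2}\Big)+(d^2w+2\epsilon)(t-j)^2.$$
Apply Lemma 4(c) on this shorter grid. Here $B\lesssim n\rho w$, and $\sigma^2=j(n-\ell-j)\ge n\rho/3\gtrsim n^2/d^2$. We obtain $|\phi(j)|\lesssim d^2w+\epsilon$, which bounds the change of $H$ across the segment.

*Outer segments.* If $n<32d^2$, then $\ell=1$, and Eq. (3) bounds the change by $4Nw\lesssim d^2w$. Otherwise, shift the second coordinate by $j_*$ toward the middle. This makes the segment inner. By Lemma 4(a), the value at each endpoint moves by at most
$$2\epsilon+j_*\frac{4d^2}{n}(M+\epsilon)\le\frac M8+3\epsilon.$$
In both cases, $H$ changes by at most $M/4+O(d^2w+\epsilon)$ across an outer segment.

*Summation.* Cut an arbitrary segment wherever its second coordinate is $\lfloor n/2\rfloor$, a number $2^sj_*\le n/2$ with integer $s\ge0$, or the image of one of these under $j\mapsto n-j$. This gives $O(\log2d)$ inner pieces and at most two outer pieces. Hence $M\le M/2+O(\log(2d)(d^2w+\epsilon))$. ∎

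We now finish the proof of Theorem 3. For integers $1\le r\le D$, Lemmas 5 and 6 give
$$\tau\le C\log D\cdot(Drw+2^{-r})$$
with an absolute constant $C\ge4$. Take $r=\lceil\log_2(2C\log D/\tau)\rceil$. Since $\tau\le2$, we have $1\le r\lesssim\log(8\log D/\tau)$.

If $r\le D$, then $\tau\le2CDr\log D\cdot w$. Otherwise, Appendix B.1 gives $\tau\lesssim D^2\log D\cdot w$. In both cases,
$$\tau\lesssim D\log D\cdot\min\{D,r\}\,w\lesssim K(D,\tau)\,w.\qquad∎$$

### B.3 Proof of Corollary 1

Encode sets as $\mathbf y\in\{\pm1\}^N$. At depth four, the odd multilinear polynomial $h$ is a sum $h_1+h_3$ of homogeneous parts, whose coefficients are computable in polynomial time. We can maximize $h_1$ exactly. A homogeneous multilinear cubic can be maximized over $\{\pm1\}^N$ within a factor $O(\sqrt{N/\log N})$ in polynomial time (Khot and Naor, 2008; Hsieh et al., 2023, Theorem 1.2).

One of the two resulting points $\mathbf y$ therefore satisfies $\max\{h_1(\mathbf y),h_3(\mathbf y)\}\gtrsim\sqrt{(\log N)/N}\cdot\mathrm{Peak}$. We also have
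$$3h_1(\mathbf y)=8h(\mathbf y/2)-h(\mathbf y),\qquad3h_3(\mathbf y)=4h(\mathbf y)-8h(\mathbf y/2).$$
So $|h|$ is at least a quarter of this maximum at $\mathbf y$ or at $\mathbf y/2$. By multilinearity, we can round that point coordinate by coordinate without decreasing $|h|$. Then apply TreeRound.

Håstad (2001) proved that, for every small $\epsilon>0$, it is NP-hard to distinguish systems of three-variable parity equations that are $(1-\epsilon)$-satisfiable from those that are at most $(\frac12+\epsilon)$-satisfiable. The satisfied fraction minus $\frac12$ is a homogeneous multilinear cubic $Q$. Thus $\max Q$ is NP-hard to approximate within any constant.

Use Lemma 1 to realize $f_{\mathbf x}=\frac12(Q(\mathbf y)-Q(\mathbf y'))$ on two copies of the variables. Swapping the copies shows that every $\bar g_k$ vanishes, so $\mathrm{Peak}=2\max Q$. Theorem 1 completes the reduction. ∎

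## C Missing Proofs for the Lower Bounds

**Proof of Lemma 3.** Write $\Phi_d=R^2$ with $R=\sin(d\theta/2)/(ds)$ and $s=\sin(\theta/2)$. For $0<\theta\le\pi$, we have $|R|\le1/(ds)$, $|R'|\le1/s$ and $s\ge\theta/\pi$. Together with Bernstein's inequality, this gives
$$|\Phi_d'(\theta)|\le\omega(\theta):=\min\{d,\,2\pi^2/(d\theta^2)\}.$$
Put $u=\cos\theta$ and $v=\cos\varphi$ with $\theta,\varphi\in[0,\pi]$. Then $\mathcal K=\frac12[\Phi_d(\theta-\varphi)+\Phi_d(\theta+\varphi)]$. The distance from $\theta+\varphi$ to $2\pi\mathbb Z$ is at least $|\varphi-\theta|$, so $|\partial_\theta\mathcal K|\le\omega(|\varphi-\theta|)$.

Along $\Gamma$, the quantity $\varphi-\theta$ increases at least as fast as $\theta$ decreases. The integral is therefore at most $2\int_0^\infty\omega=4\sqrt2\,\pi<18$. ∎

### C.1 The Converse in Theorem 1

Let $N=2n$, $|S|=n$ and $d=\max\{2,\lfloor D/40\rfloor\}$. Put $u_i=2i/n-1$ and $v_j=1-2j/n$, and define
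$$\kappa(i,j)=N\sum_ka_k\big[T_k(u_{i+1})-T_k(u_i)\big]\big[T_k(v_j)-T_k(v_{j+1})\big].$$
This polynomial has total degree at most $2d-4$. Taking a discrete antiderivative in $i$ at fixed $i+j$ gives a polynomial $G$ of degree at most $2d-3\le D$ with
$$G(i+1,j)-G(i,j+1)=\kappa(i,j).\tag{5}$$
By the parity of $T_k$, we have $\kappa(n-1-i,n-1-j)=\kappa(i,j)$. Hence Eq. (5) remains true after replacing $G$ by $\frac12[G(i,j)-G(n-i,n-j)]$, which we do. By Lemma 1, some ensemble of depth $D$ has
$$2f_{\mathbf x}(T)=g(T)=G(|T\cap S|,|T\setminus S|).$$

**The area.** A ranking traces a monotone path $\Gamma$ through points $(u_i,v_j)$. Suppose that we reroute one corner of the path from $(i,j+1)$ to $(i+1,j)$. By Eqs. (2), (4) and (5), both the gap and $\int_\Gamma\mathcal K_u\,du$ change by $\kappa(i,j)/N$. Their difference is thus the same for all rankings.

By Lemma 3, all gaps lie in an interval of length $36$. Since reversal negates the gap, $\mathrm{Area}\le18$.

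**The peak.** Write $v_j=\cos\theta_j$. We have $\bar g_n=0$ and $u_{n-j}=v_j$, so
$$h(S)=\tfrac12\big[G(n,0)-G(0,n)\big]=n\sum_{j=0}^{n-1}e_j,\qquad e_j=\sum_ka_k(\cos k\theta_j-\cos k\theta_{j+1})^2.$$
If $D<800$, the terms with $k=1$ give $h(S)\ge4a_1\ge\frac15$, which suffices. Otherwise, $\nu'=\min\{d,n/d\}$ satisfies $\nu'\ge\max\{20,\nu/80\}$. Put $j_0=64n/\nu'^2\ge64$, and consider $j_0\le j\le n/2-1$.

Let $\eta=\theta_{j+1}-\theta_j=\int_j^{j+1}(t(n-t))^{-1/2}dt$ and $\bar\theta=\frac12(\theta_j+\theta_{j+1})$. Then
$$\frac1{2jn}\le\eta^2\le\frac2{jn}\le\frac1{d^2},\qquad\sin\bar\theta\ge\sqrt{j/n}\ge\frac8d.$$
Let $I$ be the set of integers in $[d/4,3d/4]$. For $k\in I$ we have $a_k\ge1/(2d)$ and $\sin(k\eta/2)\gtrsim d\eta$. Also,
$$\sum_{k\in I}\sin^2k\bar\theta\ge\frac{|I|}2-\frac1{2\sin\bar\theta}\ge\frac d{16}.$$
Consequently,
$$e_j=4\sum_ka_k\sin^2(k\bar\theta)\sin^2(k\eta/2)\gtrsim\frac{d^2}{jn}.$$
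Summing over $j$ gives $h(S)\gtrsim d^2\log\nu'\gtrsim D^2\log(e\nu)$. The first half of Theorem 1 then shows that $\mathrm{Area}>0$. ∎

### C.2 The Converse in Theorem 2

The continuous counterpart of $G$ is
$$\mathcal H(u,v)=\sum_ka_k\int_0^{(u+v)/2}T_k'(u-s)\,T_k'(v-s)\,ds.$$
It is a polynomial of degree less than $2d$. It satisfies $\mathcal H(u,v)=\mathcal H(v,u)=-\mathcal H(-u,-v)$.

**Lemma 7.** *On $[-1,1]^2$, the following hold.*

*(a) $\Lambda:=\mathcal H(1,1)=\|\mathcal H\|\asymp d^2\log d$.*

*(b) Every monotone path satisfies $|\int_\Gamma\mathcal H\,(du-dv)|\le36$.*

*(c) $(1-u^2)|\mathcal H_{uu}|+(1-v^2)|\mathcal H_{vv}|\lesssim d^4$.*

*Proof.* For (a) and (c), we may assume $s_0=(u+v)/2\ge0$. Put $z=(u-v)/2$.

(a) Since $(T_k')^2$ is even, the $k$-th integral has absolute value at most
$$\frac12\int_z^1(T_k')^2+\frac12\int_{-z}^1(T_k')^2=\int_0^1(T_k')^2=k^2\int_0^{\pi/2}\frac{\sin^2k\theta}{\sin\theta}\,d\theta=k^2\sum_{l=1}^k\frac1{2l-1}.$$
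Equality holds at $(1,1)$. Now sum against $a_k$.

(b) We have $\mathcal H_u+\mathcal H_v=\mathcal K_{uv}$, so the form $\mathcal H\,(du-dv)-\mathcal K_u\,du$ is closed. Compare $\Gamma$ with the monotone path $v=-u$, on which $\mathcal H=0$, and apply Lemma 3 to both paths.

(c) By symmetry, it suffices to treat $\mathcal H_{uu}$, and we may assume $\xi=1-|u|>0$. By the parity of $T_k$, the second $u$-derivative of the $k$-th integral is
$$T_k''(z)T_k'(-z)+\int_0^{s_0}T_k'''(u-s)\,T_k'(v-s)\,ds.$$
For $0\le s\le s_0$ we have $s\le\frac12\min\{1+u,1+v\}$. Hence $1-|u-s|\ge(\xi+s)/3$ and $1-|v-s|\ge s/3$. In particular, $1-|z|\ge\xi/3$.

The inequalities of Bernstein and Markov bound the first term by $O(d^4/\xi)$. Bernstein's inequality bounds the second by a constant times
$$d^4\int_0^\infty(\xi+s)^{-3/2}s^{-1/2}\,ds=2d^4/\xi.$$
Since $1-u^2\le2\xi$, the claim follows. ∎

The leaf values of our tree will come from the expansion of $\mathcal H$ in the Bernstein basis
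$$b_{q,l}(u)=\binom ql\Big(\frac{1+u}2\Big)^l\Big(\frac{1-u}2\Big)^{q-l}.$$
The next bound is in the spirit of the weight–degree trade-offs of Bogdanov et al. (2019).

**Lemma 8.** *If $q\ge8d$, then $\mathcal H(u,v)=\sum_{l,l'=0}^qc(l,l')\,b_{q,l}(u)\,b_{q,l'}(v)$ with*
$$|c(l,l')|\le\Lambda+O\big(d^2e^{129d^2/q}\big).$$

*Proof.* First let $Q$ be a univariate polynomial of degree at most $k\le q/4$. For $n\ge q$, let $c_n(l)$ be its coefficients in the basis $b_{n,l}$. The polynomial $(\frac{1+u}2)^s$ has coefficients $\binom ls/\binom ns$. It follows that $c_n$ has degree at most $k$, that $\limsup_n\|c_n\|_n\le\|Q\|$, and that
$$c_{n+1}(l)=c_n(l)-\frac l{n+1}\big(c_n(l)-c_n(l-1)\big).$$
Let $l$ maximize $|c_n|$. After changing sign and reflecting, assume $c_n(l)\ge0$ and $l\le n/2$. If $l>0$, then $c_n(l)-c_n(l-1)\le|\delta c_n(l)|$, which Lemma 4(b) bounds. If $l=0$, then $c_{n+1}(0)=c_n(0)$. In both cases,
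$$\|c_{n+1}\|_{n+1}\ge\Big(1-\frac{8k^2}{n(n+1)}\Big)\|c_n\|_n\ge e^{-16k^2/(n(n+1))}\|c_n\|_n.$$
Multiplying over $n\ge q$ gives $\|c_q\|_q\le e^{16k^2/q}\|Q\|$. Apply this in each variable. A bivariate polynomial $Q$ of degree at most $2d$ in each variable then has coefficients of size at most $e^{128d^2/q}\|Q\|$.

Next, let $\mathcal BQ(u)=\sum_lQ(2l/q-1)b_{q,l}(u)$ be the Bernstein operator, which does not increase degrees. It averages $Q(y)$ over a random $y\in[-1,1]$ with mean $u$ and variance $(1-u^2)/q$. For $t$ between $u$ and $y$, we have $|y-t|/(1-t^2)\le|y-u|/(1-u^2)$. Taylor's formula with integral remainder therefore gives
$$\|Q-\mathcal BQ\|\le\|(1-u^2)Q''\|/q.$$
Let $\mathcal H_0$ be the result of applying $\mathcal B$ to $\mathcal H$ in both variables. Its coefficients are values of $\mathcal H$, so they have size at most $\Lambda$. By Lemma 7(c), $\|\mathcal H-\mathcal H_0\|\lesssim d^4/q$. The coefficients of this difference are thus $O(d^4q^{-1}e^{128d^2/q})=O(d^2e^{129d^2/q})$. ∎

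**Parameters.** Let $D$ be large, and first assume $e^{-D/20}\le\tau\le\frac15$. Put
$$q=\lfloor D/4\rfloor,\quad r=\log\frac{8\log D}\tau,\quad d=\big\lfloor\sqrt{qr/260}\big\rfloor,\quad\lambda=\frac{2\tau}\Lambda,\quad n=D^5,\quad\epsilon=\sqrt{2n/2^q}.$$
Then $r\le q$, $8d\le q$, $\Lambda\asymp K(D,\tau)$ and $\epsilon\le\tau/D^3$. By Lemma 8,
$$\lambda|c(l,l')|\le2\tau+O\big(\tau e^{r/2}/\log D\big)\le\tfrac25+O\big((\log D)^{-1/2}\big)\le\tfrac12.$$

**The tree.** Take two groups $S$ and $R$ of $n$ features each, and one further feature called the selector. Thus $N=2n+1\ge4D$. For a set $T$, put $u_T=2|T\cap S|/n-1$ and $v_T=1-2|T\cap R|/n$.

Sample $q$ features from each group, uniformly and with replacement. A membership tree of depth at most $2q$ can count the number $l$ of samples from $S$ that lie in $T$, and the number $l'$ of samples from $R$ that do not. Let it output $\frac12+\lambda c(l,l')\in[0,1]$. Over the sampling, its expected output is $\frac12+\lambda\mathcal H(u_T,v_T)$.

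Draw $2^q$ such trees independently. By Hoeffding's inequality and a union bound, the probability that their average differs from this expectation by more than $\epsilon$ for some $T$ is at most $2\cdot4^ne^{-4n}<1$. Fix a draw for which this does not happen.

Assemble a single decision tree as follows.

1. The root splits on the selector. The child containing $\mathbf x$ has weight $\beta$ and is a leaf of value $\frac12$.
2. Below the other child, $q$ levels of splits on the selector, all with weights $\frac12$, lead to the $2^q$ membership trees.
3. Each membership query becomes a split on the queried feature. The child for the answer "yes" contains $\mathbf x$ and has weight $\beta$.

The depth is at most $3q+1\le D$. If $T$ contains the selector, then $f_{\mathbf x}(T)=\frac12$. Otherwise, $f_{\mathbf x}(T)$ tends to the average of the membership trees as $\beta\to0$. Exactly one of $T$ and $T^c$ contains the selector, and $\mathcal H$ is odd. For small rational $\beta>0$, we thus have
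$$|g(T)-\lambda\mathcal H(u_T,v_T)|\le2\epsilon\quad\text{for all }T.\tag{6}$$

**The peak.** Since $|S|=|R|$, Eq. (6) gives
$$h(S)-h(R)=g(S)-g(R)\ge4\tau-4\epsilon\ge2\tau.$$
Hence $\mathrm{Peak}=\max|h|\ge\tau$.

**The area.** A ranking traces a monotone path $\Gamma$ with $2n$ steps of length $2/n$. By Markov's inequality, the partial derivatives of $\mathcal H$ are $O(d^2\Lambda)$. Compare the sum in Eq. (2) with an integral, using Eq. (6) and Lemma 7(b):
$$|\mathrm{Gap}(\pi)|\le\frac\lambda4\Big|\int_\Gamma\mathcal H\,(du-dv)\Big|+O\Big(\epsilon+\frac{\lambda\Lambda d^2}n\Big)\le9\lambda+O\Big(\frac\tau{D^3}\Big)\lesssim\frac\tau{K(D,\tau)}.$$

Finally, suppose that $\tau<\tau_0=e^{-D/20}$. Take the tree for $\tau_0$ and multiply its leaf values by $\tau/\tau_0$. Both the peak and the area scale by this factor. Since $K(D,\tau)\le D^2\log D\le20K(D,\tau_0)$, the resulting tree has the required properties. ∎
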